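# The Exact Growth Condition for Consistent Hazard Regression by Sieved Maximum Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional log-hazard function is estimated from right-censored data by maximizing the likelihood over sums of $K_n$ functions from a Vapnik-Cervonenkis class, with weights bounded by $\beta_n$. Döhler proved consistency for continuous log-hazards if $K_n\exp(3\beta_nK_n)=O(n^{1/4})$. We show that
$$\log K_n\cdot\exp(\beta_nK_n)=o(n/\log n)$$
is sufficient, for every distribution under which the error is finite. No continuity or boundedness is required. The condition is also necessary for consistency of all approximate maximizers over all such classes. If $K_n\log K_n=o(\log n)$, it is necessary even for exact maximizers.

## 1 Introduction

This paper determines how fast a sieve may grow if maximum likelihood is to estimate a conditional log-hazard function consistently.

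Let $T\ge0$ be a survival time, $C\in\mathcal T:=[0,1]$ a censoring time and $X\in\mathcal X:=[0,1]^k$ a covariate vector. The data are $n$ independent copies $(y_i,\delta_i,x_i)$ of $(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=1_{\{T\le C\}}$. Suppose that $T$ has a conditional density $f_0$ given $X$, with survival function $\overline{F_0}$. The hazard function is $\lambda_0=f_0/\overline{F_0}$, set to $0$ where $\overline{F_0}=0$. The target is $\alpha_0=\log\lambda_0\in[-\infty,\infty)$.

Define measures on $\mathcal T\times\mathcal X$ by
$$\nu_n(g):=\frac1n\sum_{i=1}^n\delta_i\,g(y_i,x_i),\qquad \mu_n(g):=\frac1n\sum_{i=1}^n\int_0^{y_i}g(t,x_i)\,dt,$$
and let $\nu,\mu$ be their expectations. All four have mass at most $1$. The log-likelihood, its normalized expectation and the $\Lambda$-error (a Kullback-Leibler divergence) are
$$L_n(\alpha):=n\big[\nu_n(\alpha)-\mu_n(e^\alpha)\big],\qquad \Lambda(\alpha):=\nu(\alpha)-\mu(e^\alpha),\qquad \mathcal E(\alpha):=\Lambda(\alpha_0)-\Lambda(\alpha).$$

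Kooperberg, Stone and Truong [KST] obtained rates for spline estimators of a smooth $\alpha_0$. Our starting point is Theorem 8 of Döhler [D], which covers general sieves such as neural networks with $K_n$ units and weights bounded by $\beta_n$. It gives $\mathcal E(\hat\alpha_n)\to0$ a.s. if $\alpha_0$ is continuous and $K_n\exp(3\beta_nK_n)=O(n^{1/4})$.

Risk bounds and adaptive estimators for bounded $\alpha_0$ followed in [DR]. Sancetta [S] derived rates for a bounded log-intensity under an $\ell_1$-constraint. Sandqvist [Sq] proved consistency of boosted trees when both the hazard and its estimator stay in a fixed compact subset of $(0,\infty)$. For Poisson intensities, Yara and Terada [YT] removed the lower bound by using the Hellinger distance, while keeping an upper bound.

These results give sufficient conditions. We know of no earlier condition on $\beta_n$ and $K_n$ that is both necessary and sufficient. Of the assumptions on the distribution in [D] we retain only the first.

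**Condition 1**
*Given $X$, the times $T$ and $C$ are independent.*

Boundedness and continuity are replaced by the following.

**Condition 2**
*$\nu(\alpha_0^+)<\infty$.*

This cannot be weakened: if it fails, then $\Lambda(\alpha_0)=\infty$ and every bounded function has infinite error.

**Lemma 1**
*Let $G(y)=e^y-1-y$. Under Conditions 1 and 2 we have $d\nu=\lambda_0\,d\mu$ and $\alpha_0\in L^1(\nu)$. For bounded measurable $\alpha$,*
$$\mathcal E(\alpha)=\int G(\alpha-\alpha_0)\,d\nu+\int_{\{\lambda_0=0\}}e^\alpha\,d\mu\ \ge0,\qquad \mu(e^\alpha)\le2\mathcal E(\alpha)+2 .$$

**Proof** With respect to $dt\,dP^X$, the measures $\mu$ and $\nu$ have densities $P(C\ge t|x)\overline{F_0}(t|x)$ and $P(C\ge t|x)f_0(t|x)$. So $d\nu=\lambda_0\,d\mu$. Integrability follows from Condition 2 and $\lambda_0\log\lambda_0\ge-1/e$. Expanding $G$ gives the identity, as in Lemma 1 of [D]. Finally,
$$0\le\mathcal E(\alpha-\log2)=\mathcal E(\alpha)+\nu(1)\log2-\tfrac12\mu(e^\alpha).\qquad\square$$

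## 2 The growth condition for sieve estimators

The function classes are those of [D]. They include sigmoidal networks and radial basis function networks ([D], Remark 6). As there, measurability of suprema is taken for granted.

**Condition 3**
*$\mathcal F_0$ is a class of measurable functions $\mathcal T\times\mathcal X\to[0,1]$ whose subgraphs have finite VC-dimension $d$. Every continuous function is a uniform limit of linear combinations of members of $\mathcal F_0$.*

**Definition 4 (Sieves and estimators)**
Let
$$\mathcal F(\beta,K):=\Big\{\sum_{j=1}^Kc_jf_j\ \Big|\ f_j\in\mathcal F_0,\ |c_j|\le\beta\Big\}.$$
For $\beta_n\to\infty$ and $K_n\to\infty$ put $\mathcal F_n:=\mathcal F(\beta_n,K_n)$. Estimators $\hat\alpha_n\in\mathcal F_n$ are *approximate ML-estimators* if
$$L_n(\hat\alpha_n)\ge\sup_{\mathcal F_n}L_n-o(n)\qquad\text{a.s.}$$
They are *exact* if they attain the supremum.

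Approximate maximization is the usual convention in consistency theory, since the supremum need not be attained.

**Theorem 5 (Universal consistency)**
*Let $\mathcal F_0$ satisfy Condition 3, and let $\beta_n,K_n\to\infty$ with*
$$\log K_n\cdot\exp(\beta_nK_n)=o\Big(\frac n{\log n}\Big).\tag{1}$$
*Then for all $(T,C,X)$ satisfying Conditions 1 and 2, and all approximate ML-estimators,*
$$\mathcal E(\hat\alpha_n)\longrightarrow0\qquad\text{a.s.}$$

**Theorem 6 (Necessity)**
*Let $X$ be uniform, $C=1$ and $\alpha_0(t,x)=t$. Let $\beta_n,K_n\to\infty$ violate (1). Then there are $\kappa'>0$ and a class $\mathcal F_0$ satisfying Condition 3 such that exact ML-estimators exist and the following hold.*

a) *Some approximate ML-estimators satisfy $\limsup_nP(\mathcal E(\hat\alpha_n)\ge\kappa')=1$.*

b) *If $K_n\log K_n=o(\log n)$, then all exact ML-estimators satisfy this.*

The condition in [D] allows a total weight $\beta_nK_n$ of at most $(\frac1{12}+o(1))\log n$. Condition (1) holds if $\beta_nK_n\le\log n-(1+\varepsilon)\log\log n$ for some $\varepsilon>0$, and it fails if $\beta_nK_n\ge\log n-\log\log n$.

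Since (1) forces $K_n=o(\log n)$, the restriction in b) is mild. We do not know whether it can be removed.

**Theorem 7 (Consistency in $L^1$)**
*In the situation of Theorem 5,*
$$\int|\hat\alpha_n-\alpha_0|\,d\nu+\int|e^{\hat\alpha_n}-\lambda_0|\,d\mu\longrightarrow0\qquad\text{a.s.}$$

**Proof** For $\varepsilon>0$ there is $A\ge1$ with $|y|+|e^y-1|\le\varepsilon+AG(y)$ for all $y$. By Lemma 1 the left side is at most $\varepsilon+A\mathcal E(\hat\alpha_n)$. $\square$

The first integral is the error in Theorem 9 of [D].

**Remark 8 (Neural networks)**
The class in Theorem 6 is constructed for the purpose. For ordinary sigmoidal networks with $k\ge2$, at most the factor $\log K_n$ in (1) can be saved. Indeed, if $B_n:=\beta_nK_n\le\log n$ and $e^{B_n}\ne o(n/\log n)$, then some approximate ML-estimators are inconsistent.

**Proof** Let $X$ be uniform on a circle, $C=1$ and $\alpha_0=0$, so that $\nu=\mu$. By $e^\alpha\ge1+\alpha$ and (2) below, $\sup_{\mathcal F_n}L_n\le L_n(0)+o(n)$ a.s.

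Consider the longest arc without sample points. A sufficiently steep unit $f$ has $B_nf\le1/n$ at all $x_i$, and $B_nf\ge B_n-1$ on the middle half of this arc. So $B_nf\in\mathcal F_n$ is an approximate ML-estimator. The largest uniform spacing is $(1+o_P(1))\log n/n$, and Lemma 1 gives the claim. $\square$

### 2.1 Proof of Theorem 5

Truncate $\alpha_0$ to $[-M,M]$. The truncations are dominated by $|\alpha_0|$, and their exponentials by $1+\lambda_0$. Hence their $\Lambda$-errors tend to $0$ as $M\to\infty$.

Each truncation is a $(\mu+\nu)$-a.e. limit of uniformly bounded continuous functions. So by Condition 3 the span of $\mathcal F_0$ contains functions of arbitrarily small error. Each of these eventually belongs to $\mathcal F_n$, and the ordinary strong law gives
$$\liminf_n\tfrac1nL_n(\hat\alpha_n)\ge\Lambda(\alpha_0)\qquad\text{a.s.}$$
Theorem 9 below and Lemma 1 now yield, for every $\varepsilon\in(0,\frac12)$,
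$$\mathcal E(\hat\alpha_n)\le\varepsilon\mu(e^{\hat\alpha_n})+o(1)\le2\varepsilon\,\mathcal E(\hat\alpha_n)+2\varepsilon+o(1)\qquad\text{a.s.}$$
Thus $\limsup_n\mathcal E(\hat\alpha_n)\le2\varepsilon/(1-2\varepsilon)$. Let $\varepsilon\to0$ along a sequence. $\square$

## 3 A one-sided law of large numbers for the log-likelihood functional

The proof in [D] uses a two-sided uniform law. It is enough to prevent the log-likelihood from overestimating its expectation, and a small relative error is harmless.

**Theorem 9 (One-sided LLN)**
*Under Condition 3 and (1), for every $\varepsilon>0$,*
$$\limsup_n\ \sup_{\alpha\in\mathcal F_n}\Big[\tfrac1nL_n(\alpha)-\Lambda(\alpha)-\varepsilon\mu(e^\alpha)\Big]\le0\qquad\text{a.s.}$$

A direct covering argument would require (1) with $K_n$ in place of $\log K_n$. To remove this loss, we first enclose the points where $\alpha$ is nearly $\beta_nK_n$ in a small set. We then cover the sieve on that set only.

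### 3.1 Tools from Vapnik-Cervonenkis theory

We write $B:=\beta K$, and $\lesssim$ for an inequality up to a constant depending only on $d$. Finite point sets $R$ may contain repetitions, and $\|g\|_R:=\sum_{z\in R}|g(z)|$.

A *list of cost $h$* is a family of at most $e^h$ objects. It may depend on $R$, but not on the function to be approximated. Costs add when one chooses from lists successively.

We use the following standard facts; see [vdV-W], Section 2.6, and [A].

- A class of sets of VC-dimension $d$ has at most $(N+1)^d$ traces on $N$ points. Any $p$ of its members generate at most $(p+1)^{2^{d+1}}$ atoms.
- Preimages, finite unions of classes and fixed Boolean combinations preserve finite VC-dimension, with bounds depending only on the dimensions involved.
- A VC-class of $[0,1]$-valued functions has $L^1(Q)$- and $L^2(Q)$-covering numbers bounded by a polynomial in the inverse radius. The polynomial depends only on $d$, and not on the probability measure $Q$.

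The classes $\{\delta f(y,x)\}$ and $\{\int_0^yf(t,x)\,dt\}$, $f\in\mathcal F_0$, inherit the last property, the second by Jensen's inequality. For such classes the supremum of the empirical process exceeds $s\ge1$ with probability at most a polynomial in $s$ times $e^{-2s^2}$ ([vdV-W], Theorem 2.14.9). Hence
$$\sup_{f\in\mathcal F_0}\big(|\nu_n(f)-\nu(f)|+|\mu_n(f)-\mu(f)|\big)=O(n^{-1/2}\log n)\qquad\text{a.s.}\tag{2}$$

The next lemma is a form of the regularity lemma for VC-classes, cf. [LS].

**Lemma 2**
*Let $\mathcal H$ be a class of sets of VC-dimension at most $d$. There is $D=D(d)\ge1$ such that the following holds for $N\ge2$, $|R|\le N$ and $0<\eta\le\frac12$. The class has at most $N^D$ traces on $R$. Moreover, $R$ has a partition into at most $\eta^{-D}$ atoms such that each trace $H$ differs in at most $\eta N$ points from a union of atoms $H^\circ$.*

**Proof** Take the atoms generated by a minimal $\eta$-net of $\mathcal H$ in $L^1$ of the uniform distribution on $R$, and apply the facts above. $\square$

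**Lemma 3**
*Let $\beta\ge1$, $K\ge3$, $N\ge2$ and $|R|\le N$. Then $\mathcal F(\beta,K)$ contains a $1$-net for $\|\cdot\|_R$ of cost $\lesssim K\log(BN)$.*

**Proof** Approximate each $f_j$ within $1/(2B)$ in $\|\cdot\|_R$, and each $c_j$ within $1/(2KN)$. $\square$

### 3.2 Covering the peaks of the sieve

Let $\mathcal H$ and $D$ be as in Lemma 2 and put $c:=1/(8D)$. Write $\operatorname{conv}\mathcal H$ for the convex hull of the indicators of members of $\mathcal H$.

The next proof uses iterative reweighting as in Clarkson [C]. Describing an enclosing set by a few of its points is an idea from [KW].

**Lemma 4 (Reduction of the point set)**
*Let $0<\gamma\le1$, $N^c\ge4/\gamma$ and $|R|\le N$. There is a list of maps $\pi:R\to R$ of cost $\lesssim\gamma^{-1}\log N$, each with at most $N^{1-c}$ values, such that every $F\in\operatorname{conv}\mathcal H$ satisfies $|F-F\circ\pi|\le\gamma$ on $R$ for one of them.*

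**Proof** Put $\Gamma:=N^c$ and apply Lemma 2 with $\eta=\Gamma^{-4}$. There are at most $N^{1/2}$ atoms. Write $F=\sum_Hw_H1_H$ as a convex combination of traces, and let
$$E_H:=H\triangle H^\circ,\qquad A:=\Big\{z\in R\ \Big|\ \sum_Hw_H1_{E_H}(z)>\gamma/2\Big\}.$$
If $z,z'\notin A$ lie in the same atom, then $|F(z)-F(z')|\le\gamma$.

For positive weights $W=(W_H)$ on the traces define
$$S(W):=\Big\{z\in R\ \Big|\ \sum_HW_H1_{E_H}(z)>\Gamma^{-2}\sum_HW_H\Big\}.$$
By Markov's inequality, $|S(W)|\le N\Gamma^{-2}$.

Start with $W_H=1$ for all traces. As long as there is a point $z\in A\setminus S(W)$, select one and multiply $W_H$ by $\Gamma$ for all $H$ with $z\in E_H$. Each round multiplies the total weight by at most $1+1/\Gamma$. After $p$ rounds, therefore,
$$\frac{p\gamma}2\log\Gamma\le\sum_Hw_H\log W_H\le\log\sum_HW_H\le8D^2\log\Gamma+\frac p\Gamma .$$
Since $1/\Gamma\le\frac\gamma4\log\Gamma$, this gives $p\le32D^2/\gamma$. So the procedure stops, with $A\subset S(W)$.

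The final set $S(W)$ is determined by the sequence of selected points. It thus comes from a list of cost $\lesssim\gamma^{-1}\log N$. Let $\pi$ fix the points of $S(W)$, and send the remaining points of each atom to the first among them. Then $|F-F\circ\pi|\le\gamma$, and $\pi$ has at most $N\Gamma^{-2}+N^{1/2}\le N/\Gamma$ values. $\square$

We iterate this reduction and finish with Maurey's sampling argument, as used for margin bounds in [SFBL]. For recent work on such bounds see [H] and [AHMW]. We need the following multiplicative form, with only the first power of $1/\gamma$.

**Lemma 5**
*Let $0<\gamma\le1$, $N\ge2$ and $|R|\le N$. There is a list of functions of cost*
$$\lesssim\gamma^{-1}\big(\log N+\log^2(2/\gamma)\big)\tag{3}$$
*such that every $F\in\operatorname{conv}\mathcal H$ satisfies $|F-\tilde F|\le\frac12F+2\gamma$ on $R$ for some $\tilde F$ in the list.*

**Proof** Put $N_t:=N^{(1-c)^t}$ and $\gamma_t:=\frac c2(1-\frac c2)^t\gamma$, so that $\sum_{t\ge0}\gamma_t=\gamma$. Let $\tau$ be the first $t$ with $N_t^c<4/\gamma_t$.

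For $t=0,\dots,\tau-1$ apply Lemma 4 with $N_t$ and $\gamma_t$, first on $R$ and then on the range of the preceding map. The composition $\pi$ has at most $N_\tau$ values and satisfies $|F-F\circ\pi|\le\gamma$. Its cost is
$$\lesssim\sum_t\gamma_t^{-1}\log N_t\lesssim\gamma^{-1}\log N .$$
If $\tau\ge1$, then $N_{\tau-1}\ge N_\tau\ge N_{\tau-1}^c\ge4$, so $(1-c)^{-\tau}\le\log N$. In all cases $N_\tau\ge2$ and $\tau^2\lesssim\log N$. By the definition of $\tau$,
$$\log^2N_\tau\lesssim\log^2(2/\gamma)+\tau^2\lesssim\log^2(2/\gamma)+\log N .$$

Draw $s=\lceil10\gamma^{-1}\log(3N_\tau)\rceil$ sets independently according to the weights of $F$. Let $\hat F$ be the average of their indicators. At each point, Bernstein's inequality gives
$$P\big(|\hat F-F|>\tfrac12(F+\gamma)\big)\le2e^{-s\gamma/10}<1/N_\tau .$$
So some realization has $|\hat F-F|\le\frac12(F+\gamma)$ on the whole range of $\pi$. Its restriction to this range is one of at most $N_\tau^{Ds}$ functions, at cost $\lesssim\gamma^{-1}\log^2N_\tau$. Take $\tilde F=\hat F\circ\pi$. $\square$

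For $\alpha\in\mathcal F(\beta,K)$ put $g_\alpha:=e^{\alpha-B}$. It takes values in $[0,1]$, and $|g_\alpha-g_{\alpha'}|\le|\alpha-\alpha'|$.

**Lemma 6 (Entropy of the peaks)**
*Let $\beta\ge1$, $K\ge3$, $S\ge2$, and let $R$ be finite. The functions $(g_\alpha-1/K)^+$ with $\alpha\in\mathcal F(\beta,K)$ and $\|g_\alpha\|_R\le S$ have a $1$-net for $\|\cdot\|_R$, consisting of $[0,1]$-valued functions, of cost*
$$\lesssim B\log K+K\log S .$$

**Proof** For $\alpha=\sum_jc_jf_j$ we have
$$B-\alpha=\Big(B-\sum_jc_j^+\Big)+\sum_jc_j^+(1-f_j)+\sum_jc_j^-f_j .$$
So $u:=(B-\alpha)/(2B)$ lies in the convex hull of $\mathcal G:=\mathcal F_0\cup(1-\mathcal F_0)\cup\{0,1\}$, and $g_\alpha=e^{-2Bu}$.

*Separating two level sets.* For each fixed $i\ge1$, the class $\mathcal H_i:=\{\{h>2^{-i}\}\mid h\in\mathcal G\}$ has VC-dimension bounded in terms of $d$ alone. For $0\le h\le1$,
$$h\le\sum_{i\ge1}2^{-i}1_{\{h>2^{-i}\}}\le2h .$$
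Hence $u\le\sum_i2^{-i}F_i\le2u$ for some $F_i\in\operatorname{conv}\mathcal H_i$.

Let $0<\gamma\le1$. On a set of at most $N$ points, approximate $F_i$ by Lemma 5 with parameter $2^{i/2}\gamma$. If this parameter exceeds $1$, take $\tilde F_i=0$. The costs sum to at most a constant times (3). The function $\tilde u:=\sum_i2^{-i}\tilde F_i$ satisfies
$$\tfrac12u-5\gamma\le\tilde u\le3u+5\gamma .$$
Thus, at cost (3), we obtain a set $\{\tilde u\le8\gamma\}$ between $\{u\le\gamma\}$ and $\{u\le26\gamma\}$.

*Shrinking the set.* Let $R_0:=R$ and $\tau:=\lfloor\log_2(K/\log K)\rfloor\ge1$. For $t=1,\dots,\tau$ apply the preceding step on $R_{t-1}$ with $\gamma=2^{-t}$. This gives sets with
$$R\cap\{u\le2^{-t}\}\subset R_t\subset R\cap\{u\le26\cdot2^{-t}\}.$$
Since $\|g_\alpha\|_R\le S$, for $0\le t\le\tau$ we have
$$|R_t|\le N_t:=S\exp(52B\,2^{-t}).$$
Only sets obeying this bound need be continued. Step $t$ therefore costs $\lesssim2^t\log S+B+2^tt^2$. All steps together cost
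$$\lesssim K\log S+B\log K+K\log K\lesssim K\log S+B\log K .$$

*Covering on the last set.* If $g_\alpha>1/K$, then $u<(\log K)/K\le2^{-\tau}$. So $(g_\alpha-1/K)^+$ vanishes on $R\setminus R_\tau$. Moreover, $\log N_\tau\le\log S+104\beta\log K$. Apply Lemma 3 on $R_\tau$ and extend the resulting approximations of $(g_\alpha-1/K)^+$ by zero. This costs $\lesssim K\log(BN_\tau)\lesssim K\log S+B\log K$. $\square$

### 3.3 A maximal inequality for the integrated hazard

**Proposition 10**
*For $0<\theta\le1$ there is $A=A(d,\theta)$ such that, whenever $\beta\ge1$, $K\ge3$ and $B\le\log n$,*
$$P\Big(\sup_{\alpha\in\mathcal F(\beta,K)}\big[(1-3\theta)\mu(e^\alpha)-\mu_n(e^\alpha)\big]>A\,\frac{e^B\log K\log n}n\Big)\le\frac6{n^2}.$$

**Proof** We adapt the symmetrization for relative deviations, cf. [GKKW], Chapter 11.

Let $U_i$ be uniform on $[0,1]$, independent of each other and of the data. Put $Z_i:=(U_i,x_i)$ if $U_i\le y_i$. Otherwise let $Z_i$ be a dummy point at which all functions vanish. Let $(Z_i')$ be a copy of $(Z_i)$, independent of everything else. Let $R$ consist of the non-dummy points of both samples. For $g\ge0$ define
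$$\Delta_\theta(g):=\sum_{i=1}^n\big(g(Z_i')-g(Z_i)\big)-\theta\|g\|_R .$$

Let $s>0$. Suppose the data are such that, for some $\alpha$, the numbers $a=n\mu(g_\alpha)$ and $a'=n\mu_n(g_\alpha)$ satisfy
$$(1-3\theta)a-a'>s+2/\theta .\tag{4}$$
Then $a'\le a$. Given the data, $\Delta_\theta(g_\alpha)$ has mean at least $(1-2\theta)a-a'$ and variance at most $a+4a'\le5a$. Since $\sqrt{5a}\le\theta a+2/\theta$, Cantelli's inequality shows that $\Delta_\theta(g_\alpha)>s$ with conditional probability at least $\frac12$. Hence
$$P\big(\text{(4) holds for some }\alpha\big)\le2P\Big(\sup_\alpha\Delta_\theta(g_\alpha)>s\Big).\tag{5}$$

Now fix all pairs $(Z_i,Z_i')$ and swap each independently with probability $\frac12$. If $0\le g\le\rho$, Hoeffding's lemma gives
$$\mathbb E\exp\Big(\frac\theta\rho\Delta_\theta(g)\Big)\le\exp\Big(\frac{\theta^2}{2\rho}\|g\|_R-\frac{\theta^2}\rho\|g\|_R\Big)\le1 .$$
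So if a class has a $1$-net of cost $h$ with values in $[0,\rho]$, then with probability at least $1-n^{-2}$,
$$\sup_g\Delta_\theta(g)\le2+\frac\rho\theta(h+2\log n).\tag{6}$$
We use (6) three times. The constants $A_i$ below depend only on $d$ and $\theta$.

First, by Lemma 3 the functions $g_\alpha$ have a $1$-net of cost $\lesssim K\log n\le\log^2n$. Applying (6) with $\theta/2$ gives $\sup_\alpha\Delta_{\theta/2}(g_\alpha)\le A_1\log^2n$, with $A_1\ge1$. Hence
$$\Delta_\theta(g_\alpha)\le0\qquad\text{whenever}\qquad\|g_\alpha\|_R>S:=2A_1\theta^{-1}\log^2n .$$

Second, the functions $g_\alpha\wedge K^{-1}$ also have a net of cost $\lesssim K\log n$, now with $\rho=1/K$. Hence $\sup_\alpha\Delta_\theta(g_\alpha\wedge K^{-1})\le A_2\log n$.

Third, $3\le K\le\log n$ and $y/\log y$ increases on $[3,\infty)$, so $K\log\log n\le\log K\log n$. Lemma 6 therefore gives
$$\Delta_\theta\big((g_\alpha-K^{-1})^+\big)\le A_3\log K\log n\qquad\text{whenever}\qquad\|g_\alpha\|_R\le S .$$

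Since $\Delta_\theta$ is additive, $\sup_\alpha\Delta_\theta(g_\alpha)\le s:=(A_2+A_3)\log K\log n$ with probability at least $1-3n^{-2}$. Insert this in (5) and multiply (4) by $e^B/n$. $\square$

### 3.4 Proof of Theorem 9

By (1), $\beta_nK_n\le\log n$ for large $n$. So (2) gives $\sup_{\mathcal F_n}|\nu_n(\alpha)-\nu(\alpha)|\to0$ a.s.

We may assume $\varepsilon\le1$. Proposition 10 with $\theta=\varepsilon/3$, together with (1) and the Borel-Cantelli lemma, gives
$$\limsup_n\ \sup_{\mathcal F_n}\big[(1-\varepsilon)\mu(e^\alpha)-\mu_n(e^\alpha)\big]\le0\qquad\text{a.s.}$$
Adding the two statements proves the theorem. $\square$

## 4 Necessity of the growth condition

The counterexample uses $m$ types of units. Any choice of one unit of each type creates a peak of substantial width. For a suitable choice, however, the sample hardly notices the peak. The factor $\log K_n$ in (1) will come from a harmonic sum.

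### 4.1 A family of sets

**Lemma 7**
*Let $n\to\infty$ along a subsequence. Let the integer $m$ and the number $b$ depend on $n$, with*
$$m\to\infty,\qquad m\log m=o(\log n),\qquad b\le\log n,\qquad b/\log n\to1 .$$
*Put $w:=b/m$. For large $n$ there is an interval $I$ of length at most $n^{-1/2}$, which may be placed anywhere in $[0,1]$, divided into at most $n^{1/7}$ subintervals called cells. There are families $\mathcal H_1,\dots,\mathcal H_m$ of unions of cells with the following properties.*

a. *The VC-dimension of $\bigcup_j\mathcal H_j$ is bounded by an absolute constant.*

b. *For every choice of $H_j\in\mathcal H_j$, the set $\bigcap_jH_j$ has length at least $b\log m/(80n)$.*

c. *Let $\xi_1,\dots,\xi_n$ be iid uniform on $[0,1]$. With probability tending to $1$ there are $H_j\in\mathcal H_j$ with*
$$\sum_{i:\,\xi_i\in I}\exp\Big(-\frac w2\,\#\{j\mid\xi_i\notin H_j\}\Big)\le e^{-w/4}.$$

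**Proof** The assumptions imply $w\to\infty$, $\log m=o(w)$ and $\log b=o(w)$. Put $M:=\lfloor e^{w/8}\rfloor$.

*Construction.* Let $\Pi_m$ be the partition of $\{1,\dots,m\}$ into a single group. For $r=m-1,\dots,1$, obtain $\Pi_r$ from $\Pi_{r+1}$ by halving, as evenly as possible, every group with at least $2r$ elements. By induction, the groups of $\Pi_r$ have between $r$ and $2r$ elements.

The pairs $(r,J)$ with $J\in\Pi_r$ are the vertices of a tree, and $r$ is called the height. The number of vertices is at most $m^2$ and at least
$$\sum_{r=1}^m\frac m{2r}\ge\frac m2\log m .$$

A *word* of height $r$ is a sequence
$$a=(J_m,a_m,J_{m-1},a_{m-1},\dots,J_r,a_r),$$
where $J_i\in\Pi_i$, $J_m\supset\dots\supset J_r$, and the *labels* $a_i$ lie in $\{1,\dots,M\}$. Let $a^-$ be $a$ without its last two entries. Two words *conflict* if neither is an initial segment of the other and their first difference is in a label. The empty word conflicts with none.

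To each word $a$ assign a *plain cell* $E_a$ of length $w/(40n)$. For each ordered pair $p\ne q$ in its last group, assign also a *guard cell* $E_{a,p,q}$ of length $b\log m/(80n)$. There are at most $m^4M^m\le n^{1/7}$ cells. Placed side by side they form $I$, which has length at most $n^{-1/2}$.

For each word $s$ of height $1$ whose last group contains $j$, the family $\mathcal H_j$ has one member $H(j,s)$. It consists of all cells except the following:

- $E_a$, if $s$ conflicts with $a$;
- $E_{a,p,q}$, if $s$ conflicts with $a^-$;
- $E_{a,p,q}$, if $j=p$ and $s$ conflicts with $a$;
- $E_{a,p,q}$, if $j=q$ and $s$ does not conflict with $a$.

*Property a.* Fix four words. Given $s$, let $v$ be the longest initial segment of $s$ with which at least one of the four begins. Let $V$ be the set of those that begin with $v$. The possible sets $V$ are pairwise nested or disjoint, so there are at most $7$.

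A word in $V$ conflicts with $s$ exactly if $v$ has odd length. Any other of the four conflicts with $s$ exactly if it conflicts with the members of $V$. Hence there are at most $14<2^4$ conflict patterns, and the sets $\{a\mid a\text{ conflicts with }s\}$ have VC-dimension at most $3$. The sets $H(j,s)$ are fixed Boolean combinations of preimages of these sets and of singletons. This proves a.

*Property b.* Let $H_j=H(j,s_j)$. If no two $s_j$ conflict, they define one label at each vertex of the tree. At each vertex, the word carrying these labels conflicts with no $s_j$. So $\bigcap_jH_j$ contains at least $\frac m2\log m$ plain cells, of total length at least $b\log m/(80n)$.

Otherwise choose $s_p,s_q$ that conflict at the earliest possible position. Let $a$ be the initial segment of $s_p$ ending at that position. Its last group contains $p$ and $q$. No $s_j$ conflicts with $a^-$, the word $s_p$ does not conflict with $a$, and $s_q$ does. Thus $E_{a,p,q}\subset\bigcap_jH_j$.

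*Property c.* A plain cell contains no $\xi_i$ with probability at least $e^{-w/20}$. Multinomial counts are negatively associated [JP], so the probability that several cells are all occupied is at most the product of the individual probabilities. Hence $M$ given plain cells are all occupied with probability at most
$$\exp(-Me^{-w/20})\le\exp(-e^{w/20})\le e^{-b^2}.$$
Every cell has expected count $o(b^2)$, so it contains more than $b^2$ points with probability at most $e^{-b^2}$. By a union bound, with probability tending to $1$:

- no cell contains more than $b^2$ points;
- among any $M$ words differing only in their last label, one has an empty plain cell.

Label the tree from the root downwards so that each word carrying these labels has an empty plain cell. Let $s_j$ be the word of height $1$ with these labels whose last group contains $j$, and let $H_j:=H(j,s_j)$.

A word that first departs from this labelling at height $r$ conflicts with at least $r$ of the $s_j$. Every guard cell $E_{a,p,q}$ is omitted by some $H_j$: by $H_q$ if $a$ follows the labelling, and by $H_p$ otherwise. So each occupied cell is of one of three kinds.

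- It is $E_a$, and $a$ first departs at height $r$. There are at most $m^2M^r$ such cells, each omitted at least $r$ times.
- It is $E_{a,p,q}$, and $a^-$ first departs at height $r$. There are at most $m^4M^r$ such cells, each omitted at least $r$ times.
- It is $E_{a,p,q}$, and $a^-$ follows the labelling. There are at most $m^4M$ such cells, each omitted at least once.

The sum in c is therefore at most
$$3b^2m^4\sum_{r\ge1}M^re^{-wr/2}\le3b^2m^4\sum_{r\ge1}e^{-3wr/8}\le e^{-w/4}$$
for large $n$. $\square$

### 4.2 Proof of Theorem 6

*Parameters.* There is $\kappa\in(0,1]$ with $\log K_n\exp(\beta_nK_n)\ge\kappa n/\log n$ for infinitely many $n$. We consider only these $n$ and drop the index from $\beta$, $K$ and $B=\beta K$.

Put $b:=B\wedge\log n$. Under the hypothesis of b) let $m:=K$. Otherwise let $m:=\lfloor(K\wedge\log n)^{1/2}\rfloor$.

If $B<\log n$ and $n$ is large, then $K<\log n$, $\log m\ge\frac13\log K$ and $e^B\ge\kappa n/(\log n\log\log n)$. It follows that Lemma 7 applies, and that for large $n$
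$$e^b\,\frac{b\log m}{80n}\ge\frac\kappa{400}.\tag{7}$$
Write $K=k_1+\dots+k_m$ with integers $k_j\ge K/(2m)$.

The Lebesgue densities of $\mu$ and $\nu$ are at least $e^{-2}$. Let $\psi_l(t)$ be constant on the dyadic intervals of length $2^{-l}$, with $e^{\psi_l}$ equal on each to the $\mu$-average of $e^t$. Its values lie in $(0,1)$ and increase strictly from one interval to the next.

*The class $\mathcal F_0$.* We identify a subset of $[0,1]$ with the set of $x\in\mathcal X$ whose first coordinate belongs to it. The class is the union of finite generations $l=1,2,\dots$, defined inductively, starting from $\varepsilon_1=1$.

Given the earlier generations and $\varepsilon_l$, choose a large $n=n_l$ with $\beta\ge1/\varepsilon_l$ and, if $l>1$, $n_l\ge n_{l-1}^4$. Place the interval $I_l$ of Lemma 7 inside $(2^{-l},2^{1-l})$. Divide $[0,1]$ into intervals $R_1,\dots,R_m$ of equal length. Generation $l$ consists of the *units of type $j$*,
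$$f_{j,H}(t,x):=\frac bB1_H(x)+\frac{\psi_l(t)}{\beta k_j}1_{R_j\setminus I_l}(x),\qquad H\in\mathcal H_j,\quad1\le j\le m,$$
and of the functions $\varepsilon_l1_Q$, where $Q$ runs through the dyadic cubes of side $2^{1-l}$ in $\mathcal T\times\mathcal X$. Finally put $\varepsilon_{l+1}:=\psi_l(0)/(nB)$.

All these functions have values in $[0,1]$. The cubes give the approximation property in Condition 3. The sets $H$ of all generations form a VC-class, by Lemma 7a and disjointness of the $I_l$. The functions $\psi_l/(\beta k_j)$ of all generations are totally ordered pointwise. So the subgraphs of $\mathcal F_0$ are fixed Boolean combinations of sets from VC-classes, and Condition 3 holds.

Generation $l$ is bounded by $\varepsilon_l$ outside $I_l$, and $\varepsilon_l\downarrow0$. Hence every sequence of distinct members of $\mathcal F_0$ tends pointwise to $0$, and $\mathcal F_0\cup\{0\}$ is compact and metrizable. By dominated convergence $L_n$ is continuous in the weights and units. Therefore measurable exact maximizers exist.

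From now on $l$ is fixed and $n=n_l$. Asymptotic statements refer to the choice of $n_l$, with the earlier generations held fixed. We take $n_l$ so large that all estimates below hold simultaneously with probability at least $1-1/l$.

*An upper bound for the likelihood.* There is a finite partition $\mathcal P$ of $\mathcal X$, independent of $n_l$, with the following property. All earlier generations, and the cube functions of generation $l$, are constant on each product of a dyadic time interval of length $2^{1-l}$ with a member of $\mathcal P$.

Refine $\mathcal P$ by the sets $R_j\setminus I_l$ and the cells of $I_l$. Take products with the dyadic time intervals of length $2^{-l}$. This gives at most $n^{1/6}$ *boxes*.

For $\alpha\in\mathcal F_n$, fix a representation and let $\alpha^\circ$ be the sum of its terms from generations up to $l$. This function is constant on boxes. Outside $\bigcup_{l'>l}I_{l'}$ we have $|\alpha-\alpha^\circ|\le1/n$. That union has length at most $2n^{-2}$, so with probability tending to $1$ it contains no $x_i$. Then
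$$L_n(\alpha)\le L_n(\alpha^\circ-1/n)+2 .$$

Let $h_\alpha$ be $\alpha^\circ-1/n$ truncated to $[-2\log n,2\log n]$. With probability tending to $1$, each uncensored $y_i$ exceeds the left endpoint of its dyadic interval by at least $n^{-2}$. Then $\mu_n(Q)\ge n^{-2}\nu_n(Q)$ for each box $Q$, so $y\mapsto\nu_n(Q)y-\mu_n(Q)e^y$ is nonincreasing for $y\ge2\log n$. Truncation from below lowers $L_n$ by at most $1/n$. Thus
$$L_n(\alpha)\le L_n(h_\alpha)+3 .$$

Let $\varphi\le\exp$ equal $\exp$ on $(-\infty,2]$ and continue along the tangent beyond $2$. Then $\frac1nL_n(h_\alpha)\le\nu_n(h_\alpha)-\mu_n(\varphi(h_\alpha))$. Both integrands are constant on boxes and of size $O(\log n)$, and
$$\mathbb E\sum_Q\big(|\nu_n(Q)-\nu(Q)|+|\mu_n(Q)-\mu(Q)|\big)\le2n^{-1/3}.$$
So replacing $\nu_n,\mu_n$ by $\nu,\mu$ costs $o_P(n^{-1/4})$, uniformly in $\alpha$.

Moreover, $\nu(h_\alpha)=\mu(e^{\psi_l}h_\alpha)$. Since $\varphi$ is convex with $\varphi''\ge1/e$ on $(-1,2)$, for $a\in[0,1]$ and all $y$,
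$$e^ay-\varphi(y)\le e^a(a-1)-\tfrac16\big(1\wedge(y-a)^2\big).$$
Altogether, simultaneously for all $\alpha\in\mathcal F_n$,
$$\tfrac1nL_n(\alpha)\le\Lambda(\psi_l)-\tfrac16\,\mu\big(1\wedge(h_\alpha-\psi_l)^2\big)+n^{-1/4}.\tag{8}$$

*A function that nearly attains the bound.* Choose the $H_j$ by Lemma 7c and put
$$\alpha^*:=\beta\sum_{j=1}^mk_jf_{j,H_j}\in\mathcal F_n .$$
It equals $\psi_l$ outside $I_l$. On $I_l$ it satisfies $0\le\alpha^*\le b-\frac w2\#\{j\mid x\notin H_j\}$. Therefore
$$L_n(\alpha^*)\ge L_n(\psi_l)-\#\{i\mid x_i\in I_l\}-e^{b-w/4}.$$
Since $e^b\le n$, with probability tending to $1$,
$$\tfrac1nL_n(\alpha^*)\ge\Lambda(\psi_l)-n^{-1/4}-e^{-w/4}.\tag{9}$$
Put $\zeta:=2n^{-1/4}+e^{-w/4}$. This tends to $0$ faster than any power of $1/b$.

*The error caused by a peak.* Suppose that $\alpha\ge b-1$ on $\mathcal T\times\bigcap_jH_j$ for some choice of $H_j\in\mathcal H_j$. By Lemma 1, Lemma 7b and (7),
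$$\mathcal E(\alpha)\ge e^{-2}G(b-2)\frac{b\log m}{80n}\ge\frac{e^{-5}\kappa}{400}=:\kappa'.\tag{10}$$

*Proof of a).* For $n=n_l$, consider the finitely many functions $\beta\sum_jk_jf_{j,H_j}$. Let $\hat\alpha_n$ be the first of them whose log-likelihood is within $n/l$ of the maximum, if there is one. In all other cases take an exact maximizer. These are approximate ML-estimators.

We may assume $\zeta\le1/l$. By (8) and (9), the first case then occurs with probability at least $1-1/l$. In that case $\hat\alpha_n=b$ on $\mathcal T\times\bigcap_jH_j$, and (10) applies.

*Proof of b).* Here $m=K$ and all $k_j=1$. Let $\hat\alpha$ be any exact maximizer. By (8) and (9),
$$\mu\big(1\wedge(h_{\hat\alpha}-\psi_l)^2\big)\le6\zeta .$$

Fix $j$. Some member of $\mathcal P$ meets $R_j\setminus I_l$ in a set $V$ of Lebesgue measure at least $1/(2m|\mathcal P|)$. Consider the two boxes formed by $V$ and the first two time intervals. On both, $1\wedge(h_{\hat\alpha}-\psi_l)^2=O(m\zeta)=o(b^{-2})$. So the truncation is inactive there, and $\hat\alpha^\circ=\psi_l+o(1/b)$, uniformly in $j$.

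Among the functions of generations up to $l$, only the units of type $j$ in generation $l$ differ between these two boxes. Each of them differs by $(\psi_l(2^{-l})-\psi_l(0))/\beta$, and the numerator is a positive number independent of $n$. Their weights in $\hat\alpha$ must therefore sum to at least $\beta(1-1/b)$.

This holds for each of the $K$ types, and $\hat\alpha$ has only $K$ terms. Hence
$$\hat\alpha=\sum_{j=1}^Kc_jf_{j,H_j}\qquad\text{with }H_j\in\mathcal H_j,\quad c_j\ge\beta(1-1/b).$$
On $\mathcal T\times\bigcap_jH_j$ this gives $\hat\alpha\ge b-1$. By (10), $P(\mathcal E(\hat\alpha_{n_l})\ge\kappa')\ge1-1/l$. $\square$
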